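\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\D}{\mathsf D}
\newcommand{\Cell}{\mathcal C}

\begin{document}
\title{Every local minimum of kernel learning is nearly rate optimal:\\ convergence analysis of the FBSDE filter with trained bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At each time step, the kernel learning FBSDE filter fits $L$ Gaussian kernels to $N\gg L$ density values by training their weights and bandwidths. The existing convergence analysis assumes that this non-convex problem is solved globally.

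We remove that assumption. For random centers, and bandwidths in an interval of fixed ratio, we prove that every local minimum approximates every $C^s$ function of $d$ variables at the rate $L^{-s/d}$, up to logarithms. The result holds simultaneously for all data sets of all sizes and needs no penalty. Even the global minimum over free centers and bandwidths has no better worst-case exponent. The proof rests on a quantitative unique continuation theorem for the heat equation, with Cauchy data at finitely many points whose times are chosen by an adversary. We deduce global convergence of perturbed stochastic gradient descent, with a bound on the number of steps, and convergence of the trained filter.
\end{abstract}

\section{Introduction}

A filter tracks the conditional law of a hidden state $S_t\in\R^d$ given noisy observations $O_t$. For linear Gaussian models this law can be computed exactly (Kalman and Bucy \cite{KB}). For nonlinear models it is usually represented by particles (Gordon, Salmond and Smith \cite{GSS}). The FBSDE filter instead evaluates the density at sample points through a backward SDE (Bao and Maroulas \cite{BM}). Its kernel learning version (Archibald and Bao \cite{AB}) turns these $N$ values into a function by fitting $L\ll N$ Gaussian kernels. The centers are taken from the sample, and the weights and bandwidths are trained by stochastic gradient descent (SGD).

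This training step has remained outside the theory. Lyu and Bao \cite{LB} state the rate $L^{-2/(4+d)}$ on the premise that training reaches a global minimum. They suggest that a faster rate is possible and leave the number of gradient steps open. Their argument for the premise is that the loss is asymptotically convex. It discards the Hessian terms that contain the residual, so it applies only where the fit is already exact. In fact the loss can have bad critical points for arbitrarily large $L$ (Example \ref{ex}). Analyses of other density filters keep the training loss as an a posteriori term (B{\aa}gmark, Andersson and Larsson \cite{BAL}), or fix the bandwidth so that the fit is convex (Cantelobre et al.\ \cite{CCGR}).

We show that convexity is not needed. Draw the centers from a density bounded below on $[0,1]^d$. Let the bandwidths range over $[h,\sqrt\Lambda h]$, where $\Lambda>1$ is fixed and $L^{-1/d}\log^4L\le h\le1$. Then, with high probability, every local minimum $f$ of the least squares loss satisfies
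\[
\|f-Y\|_N\le\|f_*-Y\|_N+C\|f_*\|_{C^s}\,L^{-s/d}\log^{5s}L
\]
for all data $Y$ and all $f_*\in C^s$, where $\|\cdot\|_N$ is the root mean square over the sample. The exponent is optimal (Theorem \ref{rate}). This follows from an inequality that compares a local minimum with mixtures of arbitrarily many kernels at arbitrary centers (Theorem \ref{local}). The inequality also covers trained centers, provided they stay well spread.

That good Gaussian approximants exist is well known (Hangelbroek and Ron \cite{HR}). Our point is that every local minimum is one. Standard results that exclude bad local minima need about as many units as samples, together with non-degeneracy conditions (Nguyen and Hein \cite{NH}). For general networks, suboptimal local minima occur at every width (Ding, Li and Sun \cite{DLS}). With fewer units, one can express the loss at a local minimum through a projection that depends on that minimum (Kawaguchi, Huang and Kaelbling \cite{KHK}), or show that descent paths to low loss exist (Venturi, Bandeira and Bruna \cite{VBB}).

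Global convergence is known in mean-field limits (Chizat and Bach \cite{CB}; Javanmard, Mondelli and Montanari \cite{JMM}) and for methods that insert new kernels (De Castro, Gadat and Marteau \cite{DGM}). Logarajah, Knoblauch and Sharrock \cite{LKS} study the landscape of weighted maximum mean discrepancy. With learned covariances, as in splat regression (Daniels and Rigollet \cite{DR}), the recent guarantee of Giard et al.\ \cite{GDDM} is local. We know of no earlier result that gives the optimal exponent at every local minimum of this model.

Our starting point is that the squared bandwidth is a time variable for the heat equation. This fact has been used for Gaussian mixtures by Kalai, Moitra and Valiant \cite{KMV}. At a local minimum, the heat extension of the residual has vanishing Cauchy data at one time above each center. Reconstruction from such data along entire zero-crossing surfaces appears in scale-space theory (Hummel and Moniot \cite{HM}), and propagation of smallness from thin sets is known for elliptic equations (Logunov and Malinnikova \cite{LM}). Here there are only $L$ points, and their times need not lie on any regular surface. Theorem \ref{uc} handles this situation.

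Section 2 recalls the FBSDE recursion and Section 3 specifies the algorithm. Section 4 analyzes the learning step and then the whole filter. Section 5 discusses what remains open.

\section{FBSDE Filter}

Consider the model
\[
dS_t=g(S_t)\,dt+\sigma\,dW_t,\qquad dO_t=H(S_t)\,dt+dV_t,
\]
where $\sigma$ is a constant invertible matrix and $S_0$ has a bounded density $\pi_0$. Put $t_k=k\Delta t$. The Fokker--Planck evolution of a density $\psi$ from $t_{k-1}$ to $t_k$, evaluated at $x$, is the value $Y_{t_k}$ in the system
\begin{align*}
X_t&=x-\int_t^{t_k}g(X_{t'})\,dt'+\int_t^{t_k}\sigma\,d\overleftarrow W_{t'},\\
Y_t&=\psi(X_{t_{k-1}})-\int_{t_{k-1}}^t\operatorname{div}g(X_{t'})Y_{t'}\,dt'-\int_{t_{k-1}}^tZ_{t'}\,d\overleftarrow W_{t'}.
\end{align*}
We use the explicit discretization of \cite[Section 4.2]{LB}:
\[
\mathcal P\psi(x)=E[(b\psi)(\Xi_x)],\qquad \Xi_x=x-g(x)\Delta t+\sigma\Delta W,\qquad b=1-\Delta t\operatorname{div}g.
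\]
Up to a constant factor, the likelihood at step $k$ is
\[
\ell_k(x)=\tfrac23\exp\big(-|O_{t_k}-O_{t_{k-1}}-H(x)\Delta t|^2/(2\Delta t)\big).
\]
The time-discrete filter $\pi_k$ is defined by
\begin{equation}\label{rec}
\rho_0=\pi_0/\sup\pi_0,\qquad \rho_k=\ell_k\,\mathcal P\rho_{k-1},\qquad \pi_k=\rho_k\Big/\int\rho_k.
\end{equation}
We will assume $\frac12\le b\le\frac32$, so the factor $\frac23$ keeps $\rho_k$ in $[0,1]$.

\section{FBSDE Filter Algorithm}

The algorithm works on the box $B_L=[-\log L,\log L]^d$. It starts from $\hat\rho_0=\rho_0$ and $\hat\pi_0=\pi_0$, and repeats four steps for $k=1,2,\dots$

\medskip\noindent(1) Sampling:
\begin{quote}
Draw $N$ independent points from $\hat\pi_{k-1}$ and move each by one Euler step. Replace a point by a uniform point of $B_L$ if it lies outside $B_L$, and otherwise with probability $\frac12$. Call the results $X_1,\dots,X_N$.
\end{quote}
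(2) Prediction and update:
\begin{quote}
With $M\ge1$ independent backward samples for each point, set
\[
Y_i=\ell_k(X_i)\,\frac1M\sum_{j=1}^M(b\hat\rho_{k-1})(\Xi^j_{X_i}).
\]
\end{quote}
(3) Kernel learning:
\begin{quote}
Identify $B_L$ affinely with $B=[0,1]^d$, and take the centers $z_l=X_l$ for $l\le L$. Fix $0<h\le1$ and $\Lambda>1$, and put $J=[1,\Lambda]$. The kernel with center $z$ and bandwidth $h\sqrt v$ is
\[
\phi_{z,v}(x)=\exp\Big(-\frac{|x-z|^2}{h^2v}\Big).
\]
Train $(\alpha,v)\in\R^L\times J^L$ on the loss
\begin{equation}\label{loss}
\Loss_\kappa(\alpha,v)=\frac1N\sum_{i=1}^N\big(f(X_i)-Y_i\big)^2+\kappa|\alpha|^2,\qquad f=\sum_{l=1}^L\alpha_l\phi_{z_l,v_l}.
\end{equation}
\end{quote}
(4) Truncation:
\begin{quote}
Let $\hat\rho_k=\min\{1,\max\{0,f\}\}$ on $B_L$ and $\hat\rho_k=0$ outside. Normalize it to obtain $\hat\pi_k$. If its integral is zero, let $\hat\pi_k$ be uniform on $B_L$.
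\end{quote}

The kernel model, and the loss with $\kappa=0$, are those of \cite{LB}. As there, the weights have no sign constraint. We have added the bandwidth interval, the box, the uniform points and the truncation, and we resample directly. A very small $\kappa>0$ is used only in Sections 4.5 and 4.6, to bound the weights.

\section{Convergence Analysis with Trained Bandwidths}

Sections 4.1--4.5 concern the loss \eqref{loss} for arbitrary data $(X_i,Y_i)\in B\times\R$. We write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm, $|E|$ for Lebesgue measure, and $\|\mu\|$ for total variation. Positive constants $c,C$ depend only on $d$ and $\Lambda$ unless stated otherwise.

\subsection{Cauchy data on algebraic hypersurfaces}

The first lemma says that, on most of any algebraic hypersurface, the Cauchy data of a heat polynomial control all its time derivatives. No bound on the slope or curvature of the hypersurface is assumed.

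\begin{lemma}\label{jet}
Let $n\ge n_0(d)$. Let $p(z,v)$ be a real polynomial of degree at most $n$, with coefficients bounded by $e^n$, such that $\partial_vp=\Delta_zp$. Let $F(z,v)$ be a nonzero real polynomial of degree at most $3n$. There is a set $Z\subset[-1,1]^d$ with $|Z|\le1/n$ such that, at every $(z,v)\in[-1,1]^{d+1}$ with $z\notin Z$ and $F(z,v)=0$,
\[
|\partial_v^jp|\le n^{23j}\max\{e^{-n},|p|,|\partial_vp|\}\qquad\text{for all }j\ge0.
\]
If $F(\cdot,v)\equiv0$, the term $|\partial_vp|$ can be omitted.
\end{lemma}

\begin{proof}
We may assume that $F$ is square-free and has positive degree in $v$. The resultant of $F$ and $F_v$ with respect to $v$ is then a nonzero polynomial in $z$ of degree at most $18n^2$. Put its zero set, which is null, into $Z$. Elsewhere each real root of $F(z,\cdot)$ is simple and extends locally to an analytic function $\tau(z)$. Write
\[
w_j(z)=(\partial_v^jp)(z,\tau(z)),\qquad \eta=|\nabla\tau|.
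\]

\emph{Step 1: logarithmic derivatives along the roots.}
Take a line parallel to a coordinate axis, with parameter $t$, on which the resultant is not identically zero. Its zeros cut the line into at most $18n^2+1$ intervals. Over each interval the real roots form at most $3n$ analytic branches $\tau(t)$.

Let $\psi$ be one of $\tau,\tau',w_j,w_j'$ with $j\le n$. By implicit differentiation, $\psi=A/F_v$ along the branch, where $A(t,v)$ is a polynomial of degree at most $4n$. By analyticity, the branch lies in one irreducible component of the plane curve $F=0$. B\'ezout's theorem, applied to this component and $A-yF_v$, shows that $\psi$ is constant or takes each value $y$ at most $12n^2$ times. Hence
\[
\int_{\{|\psi|\le e^{2n^2}\}}\frac{|\psi'|}{|\psi|+e^{-n}}\,dt\le12n^2\int_{|y|\le e^{2n^2}}\frac{dy}{|y|+e^{-n}}\le Cn^4.
\]
There are at most $Cn^4$ choices of interval, branch and $\psi$. By Markov's inequality, outside a set of length $Cn^{-2}$ all of them satisfy
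\begin{equation}\label{logder}
|\psi|\le e^{2n^2}\quad\Longrightarrow\quad|\psi'|\le n^{10}(|\psi|+e^{-n}).
\end{equation}
Add the exceptional points of all such lines to $Z$. They form a semialgebraic set, and Fubini's theorem gives $|Z|\le1/n$.

Let $z\notin Z$ and $|\tau(z)|\le1$. Then $|w_j|\le(n+1)^{d+1}n!\,e^n\le e^{n^2}$. We can therefore apply \eqref{logder} first to $\tau,w_j$ and then to their first derivatives. With $P=n^{11}$ this gives
\begin{equation}\label{bounds}
|\nabla w_j|\le P(|w_j|+e^{-n}),\quad |\Delta_zw_j|\le P^2(|w_j|+e^{-n}),\quad |\Delta_z\tau|\le P(\eta+e^{-n}).
\end{equation}
For $j>n$ these bounds hold because $w_j\equiv0$.

\emph{Step 2: a recurrence.}
The chain rule gives $\nabla w_j=\nabla_z\partial_v^jp+w_{j+1}\nabla\tau$. Differentiating again and using the heat equation, we get
\begin{equation}\label{recur}
w_{j+1}-\eta^2w_{j+2}=\Delta_zw_j-2\nabla w_{j+1}\cdot\nabla\tau-w_{j+1}\Delta_z\tau.
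\end{equation}
At the given point, choose $Q\in\{10^4P^2,\,4\cdot10^4P^2\}$ so that $y=\eta^2Q$ lies outside $(\frac12,2)$. One of the two values has this property. Put $a=\max_j|w_j|/Q^j$. Since $Q\le n^{23}$, it suffices to show that $a<e^{-n}$ or that the maximum is attained at $j\le1$.

Suppose $a\ge e^{-n}$. Then $|w_j|+e^{-n}\le2aQ^j$, and \eqref{bounds}, \eqref{recur} give, for all $j\ge0$,
\begin{equation}\label{gap}
\frac{|w_{j+1}-\eta^2w_{j+2}|}{aQ^{j+1}}\le\frac{2P^2}{Q}+5P\eta+Pe^{-n}\le\frac{1+\sqrt y}{20}.
\end{equation}
If $y\le\frac12$ and the maximum is attained at an index $j+1\ge1$, the left side is at least $1-y\ge\frac12$. If $y\ge2$ and it is attained at an index $j+2\ge2$, the left side is at least $y-1\ge y/2$. Both contradict \eqref{gap}, which proves the bound.

Finally, if $F(\cdot,v)\equiv0$, the branch through $(z,v)$ is constant. Then $y=0$, and the maximum is attained at $j=0$.
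\end{proof}

\subsection{Unique continuation from the kernel centers}

For a finite signed measure $r$ on $B$ and a function $\psi\in C^1(J)$, define
\[
U(z,v)=\int\phi_{z,v}\,dr,\qquad \D[\psi]=\min\Big\{|\psi(1)|,\ |\psi(\Lambda)|,\ \min_J\sqrt{\psi^2+\psi'^2}\Big\}.
\]
Thus $\D[\psi]$ is small when $\psi$ nearly has a double zero, or nearly vanishes at an endpoint. Note that
\begin{equation}\label{lip}
|\D[\psi_1]-\D[\psi_2]|\le\max_J\big(|\psi_1-\psi_2|+|\psi_1'-\psi_2'|\big).
\end{equation}
Below, $C_0$ is large and $c_0>0$ is small. Both depend only on $d$ and $\Lambda$.

\begin{assumption}\label{ass}
The accuracy parameter $K$ is at least $C_0$, and the centers $z_1,\dots,z_L\in B$ satisfy one of the following conditions.

(i) Every point of $B$ is within distance $h/(C_0K^2)$ of a center.

(ii) The centers are i.i.d.\ with density at least $q_0>0$ on $B$, $L\ge2$, and
\[
L\ge\frac{C_0}{q_0}\Big(K+\frac{\sqrt{K\log K}}h\Big)^d\log L.
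\]
\end{assumption}

In case (ii), conclusions drawn from this assumption hold on a single event of probability at least $1-L^{-K}$, which depends only on the centers. We put
\[
\Gamma=e^{-c_0K}\ \text{ if }h\ge K^{-1/4},\qquad \Gamma=e^{-c_0K/\log K}\ \text{ otherwise.}
\]

\begin{theorem}\label{uc}
Under Assumption \ref{ass}, simultaneously for all $r$ with $\|r\|\le1$,
\[
\max_{l\le L}\D[U(z_l,\cdot)]\le e^{-K}\quad\Longrightarrow\quad\sup_{\R^d\times J}|U|\le\Gamma.
\]
\end{theorem}

We use three published facts.
\begin{enumerate}
\item[(F1)] The complement of the zero set of a nonzero polynomial of degree at most $n\ge1$ on $\R^D$ has at most $6(2n)^D$ components (Warren \cite{Wa}).
\item[(F2)] In a cube of side at least 1 in $\R^d$, the points within distance $\delta\le1/n$ of such a zero set occupy a fraction at most $Cn\delta$ (Wongkew \cite{Wo}).
\item[(F3)] Suppose a semialgebraic family of sets has at most $\Pi$ traces on any $2L$ points, and $\theta L\ge8$. Then $L$ i.i.d.\ points miss some member of probability greater than $\theta$ with probability at most $2\Pi\,2^{-\theta L/2}$ (Blumer et al.\ \cite{BEHW}).
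\end{enumerate}
Counting traces by means of (F1) follows Goldberg and Jerrum \cite{GJ}.

\begin{proof}
Write $\epsilon=e^{-K}$. Dilate space by $2/h$, so that $B$ becomes $B'=[0,2/h]^d$ and the kernel becomes $e^{-|x-z|^2/(4v)}$. Then $u=v^{-d/2}U$ solves $\partial_vu=\Delta_zu$. It is holomorphic for $z\in\mathbb C^d$ and $\operatorname{Re}v>0$, and completing the square gives
\begin{equation}\label{holo}
|u(z,v)|\le|v|^{-d/2}\exp\Big(\frac{|\operatorname{Im}z|^2}{4\operatorname{Re}v}\Big).
\end{equation}
Put
\[
m=\Big\lfloor\frac K{2(d+28)\log K}\Big\rfloor,\qquad R=\frac{\sqrt m}8.
\]
Divide $B'$ by the coarsest regular grid whose cubes have diameter at most $R/2$. We call these cubes cells. Their sides are at least 1, and their number $n_c$ satisfies
\begin{equation}\label{cells}
n_cK^d\le C\big(K+\sqrt{K\log K}/h\big)^d.
\end{equation}

\emph{Step 1: $\D[U(z,\cdot)]\le3\epsilon$ on at least half of each cell $\Cell$.}
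Discard the part of $r$ at distance more than $C\sqrt K$ from $\Cell$. For the remaining $x$ and for $z\in\Cell$, the exponent $|x-z|^2/(4v)$ is at most $C'K$. Replace the exponential by its Taylor polynomial of degree $\lceil C''K\rceil$. For suitable constants the resulting function $p_a(z,v)$ satisfies
\[
|U-p_a|+|\partial_vU-\partial_vp_a|\le\epsilon\qquad\text{on }\Cell\times J.
\]
Here $a\in\R^D$, with $D\le CK^d$, lists the moments of the retained measure. The function $p_a(z,v)$ is a fixed polynomial of degree at most $CK$ in $(a,z,1/v)$. By \eqref{lip}, $\D[p_a(z_l,\cdot)]\le2\epsilon$ at every center in $\Cell$. Enlarging the constants, we may make the approximation error $\epsilon/2$, so that this value is at most $\frac32\epsilon$. It then suffices to show that $\D[p_a(z,\cdot)]\le2\epsilon$ on half of $\Cell$.

Let $\xi$ denote either $z$ (with $a$ fixed) or $a$ (with $z$ fixed), and write $p(\xi,v)$ for $p_a(z,v)$. Regard $\Sigma=p^2+p_v^2$ as a polynomial in $\xi$ and $\beta=1/v$, and set
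\[
G(\xi,y)=\big(p(\xi,1)^2-y\big)\big(p(\xi,\Lambda)^2-y\big)\operatorname{Res}_\beta(\Sigma-y,\partial_\beta\Sigma).
\]
Omit the resultant if $\Sigma$ does not depend on $\beta$. The polynomial $G$ has degree at most $CK^2$. It is nonzero, as one sees by choosing $\xi$ where the leading coefficient of $\Sigma$ is nonzero and then a generic $y$. The minimum that defines $\D$ is given either by an endpoint term or by an interior critical point of $\Sigma$. Hence
\begin{equation}\label{graph}
\D[p(\xi,\cdot)]^2=y\quad\Longrightarrow\quad G(\xi,y)=0.
\end{equation}

In case (i), take $\xi=z$ and choose $y\in(3\epsilon^2,4\epsilon^2)$ with $G(\cdot,y)\not\equiv0$. Put $\delta=2/(C_0K^2)$. By (F2), at least half of the points $z\in\Cell$ are farther than $\delta$ from $\partial\Cell$ and from the zero set of $G(\cdot,y)$. The closed $\delta$-ball around such a point contains a center. On this ball $\D^2\ne y$ by \eqref{graph}, and $\D^2<y$ at the center. By continuity, $\D^2<y$ at $z$.

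In case (ii), take $\xi=a$ and consider the sets
\[
A_a=\{z\in\Cell:\D[p_a(z,\cdot)]>2\epsilon\},\qquad a\in\R^D.
\]
Fix $2L$ points. The subset of them in $\Cell$ where $\D^2>y$ is constant on each component of the set of $(a,y)$ where none of the corresponding polynomials $G$ vanishes. Every trace of a set $A_a$ arises on such a component. Indeed, after raising $y$ slightly above $4\epsilon^2$, the trace is unchanged and is locally constant in $(a,y)$. By (F1), and since $K\le L$, the number of traces is at most $6(CLK^2)^{D+1}\le L^{CK^d}$.

Apply (F3) with $\theta=q_0/(2n_c)$. By \eqref{cells}, $\theta L\ge cC_0K^d\log L$. For large $C_0$, a union bound over the cells shows that, with probability at least $1-L^{-K}$, every set $A_a$ that fills more than half of its cell contains a center. The set $A_a$ belonging to $r$ contains no center. This completes Step 1.

\emph{Step 2: for each cell $\Cell$,}
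\begin{equation}\label{thick}
\big|\{(z,v)\in\Cell\times J:\ |u(z,v)|\le C\epsilon\}\big|\ge K^{-24}.
\end{equation}
Cut $\Cell$ into congruent cubes of side between $\frac1{32}$ and $\frac1{16}$, and cut $J$ into $\lceil16\Lambda\rceil$ equal intervals. By Step 1 there are a box $\Cell'\times[v_1,v_2]$ of this partition and a set $E\subset\Cell'$ with $|E|\ge c$, such that each $z\in E$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $|u|+|u_v|\le C\epsilon$ at $(z,v)$ for some $v\in[v_1,v_2]$;
\item[(b)] $|u|\le C\epsilon$ at $(z,v_1)$ or at $(z,v_2)$.
\end{enumerate}
For this step, move the origin to the center of the box. By \eqref{holo} and Cauchy's estimate with radius $\frac12$, the Taylor coefficient of $z^\nu v^j$ in $u$ is at most $C2^{|\nu|+j}$. Let $n=\lceil2K\rceil$ and let $p$ consist of the terms with $|\nu|+2j\le n$. The heat operator lowers this weighted degree by exactly 2, so $\partial_vp=\Delta_zp$. The coefficients of $p$ are at most $e^n$. The omitted terms have $|\nu|+j>K$, so on the box
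\[
|u-p|+|u_v-p_v|\le C8^{-K}\le\epsilon.
\]

Apply Lemma \ref{jet} with $F=(v-v_1)(v-v_2)\,\partial_v(p^2+p_v^2)$, omitting the last factor if it is identically zero. Let $z\in E\setminus Z$. In case (a), some minimizer $\tau$ of $p^2+p_v^2$ over $[v_1,v_2]$ is a root of $F(z,\cdot)$, and $|p|+|p_v|\le C\epsilon$ there. In case (b), let $\tau$ be the endpoint in question, for which $F(\cdot,\tau)\equiv0$. In both cases
\[
|\partial_v^jp(z,\tau)|\le C\epsilon\,n^{23j}\qquad\text{for all }j.
\]
Taylor's formula gives $|p(z,v)|\le C\epsilon$ for $|v-\tau|\le n^{-23}$. The set in \eqref{thick} therefore has measure at least $(c-1/n)n^{-23}\ge K^{-24}$.

\emph{Step 3: an interpolation inequality.}
Let $\Omega$ be a convex body in $\R^d$ or $\R^{d+1}$ of diameter at most $K$, and let $E\subset\Omega$ have $|E|\ge K^{-25}$. We claim that every smooth real function $\psi$ satisfies
\begin{equation}\label{interp}
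\sup_\Omega|\psi|\le e^{K/2}\sup_E|\psi|+\frac1{m!}\sup_{\xi\in\Omega-\Omega}\ \sup_\Omega|(\xi\cdot\nabla)^m\psi|.
\end{equation}
Fix $x\in\Omega$. In polar coordinates around $x$, we find a segment in $\Omega$ starting at $x$ on which $E$ has relative length $\theta\ge cK^{-26-d}$. Parametrize it by $[0,1]$ and choose $m$ points of $E$ on it at mutual distances at least $\theta/(2m)$. The absolute values of the Lagrange basis polynomials have sum at most $(2m/\theta)^m\le K^{(d+28)m}\le e^{K/2}$. Lagrange's remainder formula gives \eqref{interp}.

\emph{Step 4: conclusion for general $h$.}
By \eqref{thick}, each cell has a time $v_*\in J$ such that $|u(\cdot,v_*)|\le C\epsilon$ on a subset of measure at least $K^{-25}$. Let $\Omega$ be the ball of radius $R$ around the center of the cell. By \eqref{holo} and Cauchy's estimate with radius $\sqrt m$, the last term of \eqref{interp} for $\psi=u(\cdot,v_*)$ is at most
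\[
\big(2Re^{1/4}/\sqrt m\big)^m\le e^{-m}.
\]
Thus $|u(\cdot,v_*)|\le2e^{-m}$ on $\Omega$.

A point $z$ within distance $R/4$ of the cell is at least $R/2$ away from the complement of $\Omega$. Run the heat equation from $v_*$ to $\Lambda$, using $|u|\le1$ outside $\Omega$. This gives
\[
|u(z,\Lambda)|\le2e^{-m}+Ce^{-cR^2}\le Ce^{-cm}.
\]
If $z$ is farther than $R/4$ from $B'$, the same bound follows directly from the definition of $u$. By the maximum principle, $|u(z,v)|\le Ce^{-cm}$ for all $z\in\R^d$ and $v\ge\Lambda$.

For real $z$, the function $u(z,\cdot)$ is holomorphic and bounded by $2^{d/2}$ on $\{\operatorname{Re}v>\frac12\}$. In this half-plane slit along $[\Lambda,\infty)$, the slit has harmonic measure at least $c$ from every point of $[1,\Lambda)$. The two-constants theorem gives $|u|\le Ce^{-c'm}$ on $\R^d\times J$. Hence $|U|\le e^{-c_0K/\log K}$.

\emph{Step 5: conclusion for $h\ge K^{-1/4}$.}
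Now $|x|\le CK^{1/4}$ on $B'$. Write
\[
U(z,v)=e^{-|z|^2/(4v)}\,\Phi\Big(\frac z{2v},\frac1{4v}\Big),\qquad \Phi(y,\beta)=\int e^{y\cdot x-\beta|x|^2}\,r(dx),
\]
and let $\Omega=\{|y|\le\sqrt K\}\times[\frac1{4\Lambda},\frac14]$. The change of variables is injective with Jacobian bounded below. So \eqref{thick} gives $|\Phi|\le e^{-K+C\sqrt K}$ on a subset of $\Omega$ of measure at least $K^{-25}$. The last term of \eqref{interp} is at most
\[
e^{CK^{3/4}}(CK^{3/4})^m/m!\le e^{CK^{3/4}}K^{-m/5}\le e^{-cK}.
\]
Hence $|U(z,v)|\le e^{-c_0K}$ for $|z|\le2\sqrt K$. Any other $z$ is at least $\sqrt K$ away from $B'$, so $|U(z,v)|\le e^{-K/(4\Lambda)}$.
\end{proof}

\subsection{Local minimum analysis}

For a finite signed measure $\mu$ on $\R^d\times J$, let $f_\mu=\int\phi_{z,v}\,d\mu(z,v)$. These are the mixtures of any number of kernels with arbitrary centers.

\begin{theorem}\label{local}
Let Assumption \ref{ass} hold and let $0\le\kappa\le e^{-2K}$. For all $N$, all data $(X_i,Y_i)\in B\times\R$, every local minimum $(\alpha,v)$ of $\Loss_\kappa$ on $\R^L\times J^L$, and every $\mu$,
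\[
\Loss_\kappa(\alpha,v)^{1/2}\le\|f_\mu-Y\|_N+\Gamma\|\mu\|.
\]
\end{theorem}

\begin{proof}
Put $\mathcal E=\Loss_\kappa(\alpha,v)^{1/2}$, which we may assume is positive. Let $U$ belong to the residual measure
\begin{equation}\label{res}
r=\frac1N\sum_i\big(f(X_i)-Y_i\big)\delta_{X_i},\qquad \|r\|\le\|f-Y\|_N.
\end{equation}
Stationarity in $\alpha_l$ gives $U(z_l,v_l)=-\kappa\alpha_l$.

Suppose $v_l$ is interior to $J$. Stationarity in $v_l$ gives $\alpha_lU_v(z_l,v_l)=0$. If $\alpha_l=0$, the Hessian in $(\alpha_l,v_l)$ equals
\[
2\begin{pmatrix}\|\phi_{z_l,v_l}\|_N^2+\kappa&U_v(z_l,v_l)\\U_v(z_l,v_l)&0\end{pmatrix},
\]
and it is positive semidefinite. So $U_v(z_l,v_l)=0$ whether or not $\alpha_l$ vanishes. For interior and boundary values of $v_l$ alike, it follows that
\[
\D[U(z_l,\cdot)]\le\kappa|\alpha_l|\le\sqrt\kappa\,\mathcal E\le e^{-K}\mathcal E.
\]
Theorem \ref{uc}, applied to $r/\mathcal E$, gives $\sup|U|\le\Gamma\mathcal E$. Since $\langle f-Y,f\rangle_N=\sum_l\alpha_lU(z_l,v_l)=-\kappa|\alpha|^2$, we have
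\begin{equation}\label{energy}
\mathcal E^2=-\langle f-Y,Y\rangle_N.
\end{equation}
Therefore
\[
\mathcal E^2=\langle f-Y,f_\mu-Y\rangle_N-\int U\,d\mu\le\mathcal E\big(\|f_\mu-Y\|_N+\Gamma\|\mu\|\big).\qedhere
\]
\end{proof}

The theorem is uniform in the data, so the centers may be among the data points. Case (i) also applies when the centers are trained, because a local minimum in all variables is a local minimum in $(\alpha,v)$. Such a minimum can violate the inequality only if its centers leave a hole of radius $h/(C_0K^2)$. Confining each center to its own cube of a fine enough grid rules this out.

The next example shows that local minima cannot be replaced by critical points, and that the bandwidths must really be trained.

\begin{example}\label{ex}
Let $d=h=1$, $\Lambda\ge3$ and $\kappa=0$. Take the points $0,\frac12,1$ with labels $-0.55,1,-0.55$. At $\alpha=0$, with $y=z-\frac12$,
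\[
U(z,v)=-\tfrac13e^{-y^2/v}\big(1-1.1\,e^{-1/(4v)}\cosh(y/v)\big).
\]
For $|y|\le\frac12$, the bracket is positive at $v=1$ and negative at $v=3$. So, for any number of centers in $[0,1]$, there are $v_l\in(1,3)$ with $U(z_l,v_l)=0$. The point $(0,v)$ is critical and has loss $0.535$. With these bandwidths frozen, $\alpha=0$ is even a global minimizer. Yet three distinct centers with a common bandwidth already give loss zero.
\end{example}

\subsection{Convergence rate analysis}

From now on $s\ge1$ is an integer, and constants may also depend on $s$ and $q_0$.

\begin{lemma}\label{approx}
Let $\|f_*\|_{C^s(B)}\le1$ and $\omega\ge1$. There is $\mu$ with $\sup_B|f_\mu-f_*|\le C\omega^{-s}$ and
\[
\text{\rm(a)}\quad\|\mu\|\le Ch^{-d}e^{h^2\omega^2}.
\]
If $\omega\ge h^{-2}$, the same error can be achieved with
\[
\text{\rm(b)}\quad\|\mu\|\le(2\omega)^{C\omega}.
\]
\end{lemma}

\begin{proof}
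Extend $f_*$ to a function supported in $[-1,2]^d$ with $C^s$ norm at most $C$. Let $\psi$ be a smooth even cutoff, supported in the unit ball and equal to 1 near 0. Define $f_\omega$ by $\hat f_\omega(\xi)=\psi(\xi/\omega)\hat f_*(\xi)$. Then $\sup|f_\omega-f_*|\le C\omega^{-s}$.

(a) Let $\mu$ be concentrated on $v=1$, with Fourier transform $\pi^{-d/2}h^{-d}e^{h^2|\xi|^2/4}\hat f_\omega(\xi)$ in $z$. Then $f_\mu=f_\omega$. By Young's inequality and scaling, $\|\mu\|$ is at most $Ch^{-d}$ times the $L^1$ norm of the inverse Fourier transform of $\psi(\xi)e^{h^2\omega^2|\xi|^2/4}$. The derivatives of this function up to order $d+1$ are at most $Ce^{h^2\omega^2}$, which gives (a).

(b) First let $x\in[0,1]$ and $\xi\in[-\omega,\omega]$. Put $n=\lceil400\omega\rceil$ and $\zeta=n(e^{x/n}-1)\in[0,2]$. On the disc $|\zeta|\le8$, the inverse $x=n\log(1+\zeta/n)$ is holomorphic and bounded by 16. There $\exp(i\xi x+x^2/h^2)$ is bounded by $e^{272\omega}$. Its Taylor polynomial of degree $n$ in $\zeta$ thus has error at most $e^{272\omega}4^{-n}\le2^{-n}$ on $[0,2]$.

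Multiply by $e^{-x^2/h^2}$, expand the powers of $\zeta$, and use
\[
e^{jx/n-x^2/h^2}=e^{j^2h^2/(4n^2)}\,\phi_{jh^2/(2n),\,1}(x),\qquad 0\le j\le n.
\]
This approximates $e^{i\xi x}$ within $2^{-n}$ by kernels of total weight at most $n^{Cn}$. Take products over the coordinates, integrate against $(2\pi)^{-d}\hat f_\omega(\xi)\,d\xi$, and take real parts. Since $\|\hat f_\omega\|_{L^1}\le C\omega^d$, the additional error is at most $C\omega^d2^{-n}\le C\omega^{-s}$.
\end{proof}

\begin{theorem}\label{rate}
{\rm(i)} Let the centers be i.i.d.\ with density at least $q_0$ on $B$. Let $L\ge C$ and $L^{-1/d}\log^4L\le h\le1$. With probability at least $1-1/L$, for all $N$, all data and all $f_*\in C^s(B)$, every local minimum of $\Loss_0$ satisfies
\[
\|f-Y\|_N\le\|f_*-Y\|_N+C\|f_*\|_{C^s}\,L^{-s/d}\log^{5s}L.
\]
{\rm(ii)} For every $L\ge2$ there are sample points in $B$ and a function $f_*$ with $\|f_*\|_{C^s}\le1$ such that every sum $f$ of $L$ Gaussian kernels, with any weights, centers and bandwidths, satisfies
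\[
\|f-f_*\|_N\ge c\,(L\log L)^{-s/d}.
\]
\end{theorem}

\begin{proof}
(i) By homogeneity assume $\|f_*\|_{C^s}\le1$. Put
\[
\lambda=\log L,\quad n=\Big(\frac{q_0L}{C_0\lambda}\Big)^{1/d},\quad K=\min\Big\{\frac n2,\frac{n^2h^2}{4\lambda}\Big\},\quad \omega=\frac n{\lambda^4}.
\]
For large $L$ we have $\lambda^4\le K\le L$ and $K+\sqrt{K\log K}/h\le n$. So Assumption \ref{ass}(ii) holds, and $\Gamma\le e^{-c_0K/\lambda}$.

We claim that Lemma \ref{approx} provides $\mu$ with $\|\mu\|\le CLe^{K/\lambda^2}$. If $h^2\omega^2\le K/\lambda^2$, use (a). Otherwise $K=n/2$ and $h^{-2}<\omega^2\lambda^2/K=2\omega/\lambda^2$. Then (b) applies, and $C\omega\log(2\omega)\le K/\lambda^2$.

Consequently $\Gamma\|\mu\|\le CLe^{-c\lambda^3}\le CL^{-s/d}$. Since $\omega\ge cL^{1/d}/\lambda^5$, Theorem \ref{local} gives (i).

(ii) We count sign patterns, as in Maiorov \cite{Ma}. Take the $N=n^d$ points $\nu/n$ with $\nu\in\{1,\dots,n\}^d$. The value of a weighted kernel at $\nu/n$ has the form $a\,t_0^{|\nu|^2}t_1^{\nu_1}\cdots t_d^{\nu_d}$, where $|\nu|^2=\sum_i\nu_i^2$ and $a,t_0,\dots,t_d$ do not depend on $\nu$. So the values $f(\nu/n)$ are polynomials of degree at most $3dn^2$ in $(d+2)L$ variables.

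Introduce a threshold variable and apply (F1), as in Step 1 of Theorem \ref{uc}. This shows that there are at most $e^{CL\log N}$ sets $\{\nu:f(\nu/n)>0\}$. By Hoeffding's inequality, each is within Hamming distance $N/4$ of at most $2^Ne^{-N/8}$ subsets of the grid.

Take $n=\lceil(C'L\log L)^{1/d}\rceil$ with $C'$ large. Then some subset is farther than $N/4$ from all of these sets. Using disjoint bumps, construct $f_*$ with $\|f_*\|_{C^s}\le1$ that equals $cn^{-s}$ on this subset and $-cn^{-s}$ on the rest of the grid. Every $f$ differs from $f_*$ by at least $cn^{-s}$ at a quarter of the points.
\end{proof}

The choice of $h$ in (i) does not involve $s$, so every local minimum adapts to the smoothness of the target.

\subsection{Stochastic gradient descent convergence analysis}

We first write the problem in unconstrained form. Let $\kappa=e^{-3K}$. Fix a smooth odd function $\chi$ that is the identity on $[-4/\kappa,4/\kappa]$ and satisfies $|\chi|\le5/\kappa$, $0\le\chi'\le1$ and $|\chi''|+|\chi'''|\le C$. Set
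\[
\alpha_l=\chi(a_l),\qquad v_l=1+(\Lambda-1)\sin^2\vartheta_l,\qquad \mathcal F(a,\vartheta)=\|f-Y\|_N^2+\kappa|a|^2.
\]
A step of \emph{perturbed SGD} draws one index $i$, adds isotropic Gaussian noise to the gradient of $(f(X_i)-Y_i)^2+\kappa|a|^2$, and moves against the result. The output is the iterate with the smallest value of $\mathcal F$.

We use the following consequence of the theorem of Jin et al.\ \cite[Section 4]{JNGKJ}. Consider an objective on $\R^n$ with unbiased stochastic gradients. Suppose $\Theta\ge2$ bounds the Lipschitz constants of its gradient and Hessian, the stochastic gradient error, and the initial gap to the infimum. For $\gamma,\delta\in(0,1)$ there are a step size and a noise level, depending only on $n,\Theta,\gamma,\delta$, with the following property. With probability at least $1-\delta$, one of the first $(n\Theta\gamma^{-1}\log(e/\delta))^C$ iterates satisfies
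\begin{equation}\label{sosp}
|\nabla\mathcal F|\le\gamma,\qquad \nabla^2\mathcal F\succeq-\gamma I.
\end{equation}

\begin{theorem}\label{sgd}
Let Assumption \ref{ass} hold and let $|Y_i|\le1$. Start from any bandwidths and any $a$ with $|a_l|\le1/\kappa$. With a suitable step size and noise level, run perturbed SGD for $(Le^K\log(e/\delta))^C$ steps. With probability at least $1-\delta$, the output satisfies
\[
\|f-Y\|_N^2\le\|f_\mu-Y\|_N^2+4\Gamma\|\mu\|+e^{-K}\qquad\text{for every }\mu.
\]
\end{theorem}

\begin{proof}
The first three derivatives of $\phi_{z,v}(x)$ in $v$ are bounded uniformly in $x,z,h$, and $\chi$ is bounded. So we may take $\Theta=(L/\kappa)^C$. Put $\epsilon=e^{-K}$ and $\gamma=\epsilon^{12}$. It suffices to bound $\mathcal F$ by the stated right side at any point that satisfies \eqref{sosp}. At such a point let $U$ belong to the measure \eqref{res}, and write
\[
U_l=U(z_l,v_l),\qquad G_l=\partial_{a_l}\mathcal F=2\chi'(a_l)U_l+2\kappa a_l.
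\]

\emph{Weights.} If $|a_l|\ge4/\kappa$, then $|G_l|\le\gamma$ forces $\alpha_lU_l\le0$. Otherwise
\[
\alpha_lU_l=\tfrac12a_lG_l-\kappa a_l^2\le G_l^2/(8\kappa)-\tfrac12\kappa a_l^2.
\]
Summing gives $\langle f-Y,f\rangle_N\le1$. Hence $\|f-Y\|_N^2\le1+\|f-Y\|_N$, and $\|f-Y\|_N\le2$. It follows that $|U_l|\le2$ and $\kappa|a_l|\le3$, so the first case never occurs. The same sum now gives $\kappa|a|^2\le6$. Therefore
\[
|U_l|\le\kappa|a_l|+\gamma\le3\epsilon^{3/2}.
\]

\emph{Bandwidths.} Put $v_l'=dv_l/d\vartheta_l$ and $U_l'=v_l'U_v(z_l,v_l)$, so that $\partial_{\vartheta_l}\mathcal F=2a_lU_l'$. If $|a_l|\ge\sqrt\gamma$, then $|U_l'|\le\sqrt\gamma$. If $|a_l|<\sqrt\gamma$, the Hessian entries satisfy
\[
\partial_{a_l}^2\mathcal F\le4,\qquad |\partial_{\vartheta_l}^2\mathcal F|\le C\sqrt\gamma,\qquad |\partial_{a_l}\partial_{\vartheta_l}\mathcal F-2U_l'|\le C\sqrt\gamma.
\]
This $2\times2$ block plus $\gamma I$ has nonnegative determinant. In both cases, then, $|U_l'|\le C\gamma^{1/4}=C\epsilon^3$.

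If $|v_l'|\ge\epsilon$, we get $|U_v(z_l,v_l)|\le C\epsilon^2$. If $|v_l'|<\epsilon$, the identity $v_l'^2=4(v_l-1)(\Lambda-v_l)$ places $v_l$ within $C\epsilon^2$ of an endpoint of $J$. In either case
\[
\D[U(z_l,\cdot)]\le3\epsilon^{3/2}+C\epsilon^2\le\epsilon.
\]

\emph{Loss.} Theorem \ref{uc}, applied to $r/2$, gives $\sup|U|\le2\Gamma$. Thus
\[
\mathcal F=\tfrac12\sum_la_lG_l-\langle f-Y,Y\rangle_N\le\tfrac\epsilon2+\mathcal F^{1/2}\|f_\mu-Y\|_N+2\Gamma\|\mu\|.
\]
The middle term is at most $\frac12\mathcal F+\frac12\|f_\mu-Y\|_N^2$, and the claim follows.
\end{proof}

The number of steps does not depend on $N$. For fixed $h$, random centers and $\|\mu\|\le1$, we can take $K=C\log(1/\varepsilon)$ for small $\varepsilon$. An excess loss $\varepsilon$ then requires only $O(\log^d(1/\varepsilon)\log\log(1/\varepsilon))$ kernels and $\varepsilon^{-C}$ steps.

\subsection{Unified convergence analysis}

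We return to the filter, with $\Delta t$ and the observations fixed.

\begin{assumption}\label{model}
The functions $g$ and $H$ have bounded continuous derivatives of orders $1,\dots,s$. The time step satisfies $d\,\Delta t\sup\|\nabla g\|\le\frac12$. The density $\pi_0$ is bounded by a multiple of a Gaussian density.
\end{assumption}

\begin{theorem}\label{filter}
Under Assumption \ref{model}, run the algorithm of Section 3 with
\[
h=L^{-1/d}\log^4L,\qquad K=A\log L\log\log L,\qquad \kappa=e^{-3K},
\]
where $A=A(d,s,\Lambda)$ is large enough. In each learning step use either an arbitrary, measurably chosen local minimum of $\Loss_\kappa$, or the output of Theorem \ref{sgd} with $\delta=L^{-K}$. The latter takes $L^{O(\log\log L)}$ gradient steps. Then, for all $k$, all $M\ge1$ and all $N\ge L\ge L_0$,
\[
E\|\hat\pi_k-\pi_k\|_{L^1(\R^d)}\le C_k(\log N)^{5s+d}\Big(L^{-s/d}+\sqrt{L/N}\Big).
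\]
The constants $C_k$ and $L_0$ depend on $k,s,\Lambda,\Delta t$, the model and the observations.
\end{theorem}

\begin{proof}
Constants in this proof have the dependence just stated. Write $\mathcal T_k\psi=\ell_k\mathcal P\psi$. The function $\mathcal P\psi$ is a Gaussian convolution of $b\psi$, composed with the bi-Lipschitz map $x\mapsto x-g(x)\Delta t$. Also $\ell_k$ has bounded derivatives up to order $s$. Hence $\mathcal T_k$ is bounded from $L^1$ to $L^1$ and from $L^\infty$ to $C^s_b$. By induction, each $\rho_k$ has a Gaussian upper bound.

Condition on the steps before $k$ and put $f_*=\mathcal T_k\hat\rho_{k-1}$. The pairs $(X_i,Y_i)$ are i.i.d., with $Y_i\in[0,1]$ and $E[Y_i\mid X_i]=f_*(X_i)$. After rescaling to $B$, the law $q$ of $X_i$ has density at least $\frac12$, and $\|f_*\|_{C^s(B)}\le C\log^sL$.

\emph{Training error.} Assumption \ref{ass}(ii) holds for large $L$, and $\Gamma\le L^{-c_0A/2}$. Lemma \ref{approx}(a) with $\omega=1/h$ gives a measure $\mu$, independent of the new sample, with
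\[
\sup_B|f_\mu-f_*|\le CL^{-s/d}\log^{5s}L,\qquad \|\mu\|\le CL\log^sL.
\]
Choose $A$ so that $\Gamma\|\mu\|\le L^{-2s/d}$ for large $L$. Truncation to $[0,1]$ does not increase the empirical loss. By Theorem \ref{local} or Theorem \ref{sgd}, with probability at least $1-2L^{-K}$,
\[
\|\hat\rho_k-Y\|_N^2\le\|f_\mu-Y\|_N^2+CL^{-2s/d}.
\]
The left side never exceeds 1. Taking expectations,
\begin{equation}\label{train}
E\big[\|\hat\rho_k-Y\|_N^2-\|f_*-Y\|_N^2\big]\le CL^{-2s/d}\log^{10s}L.
\end{equation}

\emph{Sampling error.} We use the standard least squares argument (Gy\"orfi et al.\ \cite{GKKW}). The learned weights always satisfy $|\alpha_l|\le5/\kappa$. For SGD this holds by construction. For a local minimum it follows from \eqref{energy}, which uses no assumption on the centers and gives $\mathcal E\le1$.

The possible functions $\hat\rho_k$ thus have $(d+2)L$ parameters, including the centers. Their ranges and Lipschitz constants are at most $C/(\kappa h)$. So these functions have a $1/N$-net in the supremum norm of cardinality at most $\exp(CL\log^2N)$.

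For a fixed $\psi$ with values in $[0,1]$, put $Z=(\psi(X)-Y)^2-(f_*(X)-Y)^2$. Then
\[
|Z|\le1,\qquad EZ=\|\psi-f_*\|_{L^2(q)}^2,\qquad EZ^2\le4EZ.
\]
By Bernstein's inequality, the sample mean $\bar Z$ satisfies $\Pr(EZ-2\bar Z>t)\le e^{-cNt}$. A union bound over the net, integration in $t$ and \eqref{train} give
\[
E\|\hat\rho_k-f_*\|_{L^2(q)}^2\le CL^{-2s/d}\log^{10s}L+CL\log^2N/N.
\]
In the original coordinates, $\|\hat\rho_k-f_*\|_{L^1(B_L)}\le\sqrt2\,|B_L|\,\|\hat\rho_k-f_*\|_{L^2(q)}$.

\emph{Recursion.} Put $e_k=E\|\hat\rho_k-\rho_k\|_{L^1}$. Then $e_0=0$ and
\[
e_k\le E\|\hat\rho_k-\mathcal T_k\hat\rho_{k-1}\|_{L^1(B_L)}+Ce_{k-1}+\int_{\R^d\setminus B_L}\rho_k.
\]
The last term is at most $Ce^{-c\log^2L}$, so induction gives the stated bound for $e_k$. Finally, $\|\hat\pi_k-\pi_k\|_{L^1}\le2\|\hat\rho_k-\rho_k\|_{L^1}/\int\rho_k$.
\end{proof}

Taking $L\asymp N^{d/(2s+d)}$ gives the rate $N^{-s/(2s+d)}$ up to logarithms, which is the minimax rate for regression of $C^s$ functions \cite{GKKW}. One backward sample for each point is enough.

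\section{Conclusions}

The kernel learning loss is not convex, but all of its local minima attain the optimal worst-case exponent $s/d$, for any sample size. This justifies the training step of the FBSDE filter and replaces the rate $L^{-2/(4+d)}$ by $L^{-s/d}$, up to logarithms.

The results have limits. Local minima are compared with mixtures of total weight well below $1/\Gamma$, and we do not claim that they are exactly global. Constants depend on the dimension and on the bandwidth ratio. Theorem \ref{filter} concerns the recursion \eqref{rec} with a fixed time step and horizon. Our bound on the number of gradient steps is polynomial in the accuracy for fixed bandwidth ranges, but is $L^{O(\log\log L)}$ for the narrow kernels of Theorem \ref{filter}. Removing the factor $\log K$ from $\Gamma$ would make that bound polynomial too, and we leave this open.

\end{document}
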